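# A Logarithmic Statistical–Computational Gap for Permuted Monge Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuted Monge estimation is the problem of denoising a matrix that becomes Monge after an unknown reordering of its rows and columns. It has been open both what the unknown orders cost statistically and whether efficient estimators must pay more. For an $n\times n$ matrix of bounded variation in unit Gaussian noise, we show that the minimax squared error is $\Theta(n)$, as if the orders were known. Unrestricted least squares attains this rate, which proves a conjecture of Hütter, Mao, Rigollet and Robeva in a stronger form. We then show that every polynomial estimator of degree at most $n^{1/9}$ has error $\Omega(n\log n)$. Finally, we give a polynomial-time estimator with error $O(n\log n)$, improving on $O(n^{5/4})$. In the low-degree model of hardness, the statistical–computational gap is therefore exactly of order $\log n$.

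## 1 Introduction

Permuted Monge estimation asks for a matrix whose entries are observed with noise and whose rows and columns satisfy a supermodularity condition in hidden orders (Hütter et al., 2020). Unlike monotonicity, this condition is unchanged when a constant is added to a row or a column. Row and column sums therefore say nothing about the orders. The information lies in the cross ratios of the exponentiated matrix, and it is natural to ask how much of it an efficient algorithm can extract.

Such matrices occur in several areas. Examples are: (1) transport costs for which a greedy plan is optimal (Hoffman, 1963; Burkard et al., 1996); (2) logarithms of totally positive tables (Karlin, 1968); (3) Gram matrices in seriation (Hütter et al., 2020). The table compares bounds on the squared Frobenius error for $n\times n$ matrices with unit noise and variation of constant order.

| | Hütter et al. (2020) | This paper |
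|---|---|---|
| Minimax risk | between $n$ and $n\log n$ | $\Theta(n)$ |
| Polynomial time | $O(n^{5/4})$ | $O(n\log n)$ |
| Low-degree lower bound | none | $\Omega(n\log n)$ |

We make four contributions: (1) we show that only $e^{O(n)}$ orders matter near a given matrix of moderate variation, instead of $n!$; (2) we deduce that least squares, with no tuning parameter, obeys the bound previously proved for known orders; (3) we construct a prior on which low-degree estimators lose a factor $\log n$; (4) we give a semidefinite algorithm that loses no more than this factor.

**Notation:** $A_i$ is row $i$ of a matrix $A$, and $\|A\|$ and $\|A\|_F$ are its operator and Frobenius norms. For permutations $\rho,\tau$, let $A^{\rho,\tau}=(A_{\rho(i)\tau(j)})$. A matrix is *additive* if its entries have the form $f_i+g_j$. We write $\bar A$ for the orthogonal projection of $A$ onto the matrices with zero row and column sums, so $A-\bar A$ is additive. Let $\ell_n=\log(en)$. The symbols $C$, $\lesssim$ and $\asymp$ refer to universal constants. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{A\in T}\langle G,A\rangle$, where $G$ has independent $\mathcal N(0,1)$ entries.

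## 2 Background and Related Work

Let $m,n\ge2$. An $m\times n$ matrix $A$ is *anti-Monge* if
$$\mu_{ab}:=A_{ab}+A_{a+1,b+1}-A_{a,b+1}-A_{a+1,b}\ge0\qquad(1\le a<m,\ 1\le b<n),$$
and *Monge* if $-A$ is anti-Monge. Let $\mathcal M$ be the cone of anti-Monge matrices, and put
$$\mathcal M(\rho,\tau)=\{A:A^{\rho,\tau}\in\mathcal M\},\qquad \mathcal P=\bigcup_{\rho,\tau}\mathcal M(\rho,\tau).$$
Reversing the rows exchanges Monge and anti-Monge, so $\mathcal P$ is the set of **permuted Monge matrices**. The *coefficients* of $A\in\mathcal M(\rho,\tau)$ are the numbers $\mu_{ab}$ of $A^{\rho,\tau}$.

**Cross ratios** give coordinates modulo additive matrices. Each $\mu_{ab}$ is the logarithm of an adjacent cross ratio of $(e^{A_{ij}})$. The *variation* of $A$ is the logarithm of the largest cross ratio:
$$V(A)=\max_{i,i',j,j'}\,(A_{ij}+A_{i'j'}-A_{ij'}-A_{i'j}).$$
Call $a$ a *row cut* and $b$ a *column cut*, with depths $a^\circ=\min(a,m-a)$ and $b^\circ=\min(b,n-b)$. Let $u_a\in\mathbb R^m$ and $v_b\in\mathbb R^n$ be the indicators of $\{i>a\}$ and $\{j>b\}$, centered to have sum zero. For $A\in\mathcal M$ we have the classical decomposition (Rudolf & Woeginger, 1995)
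$$\bar A=\sum_{a,b}\mu_{ab}u_av_b^\top,\qquad V(A)=\sum_{a,b}\mu_{ab}.\tag{1}$$
Indeed, the two matrices are centered and have the same coefficients, and each log cross ratio is, up to sign, a sum of coefficients over a rectangle. For $a\le a'$,
$$0\le\langle u_a,u_{a'}\rangle=a(m-a')/m\le\min(a^\circ,a'^\circ),\tag{2}$$
and likewise for the $v_b$.

**Remark 2.1.** By (2), the increments $\bar A_{a+1}-\bar A_a=\sum_b\mu_{ab}v_b$ of $A\in\mathcal M$ have non-negative inner products. Hence, for $i\le i'\le i''$,
$$\|\bar A_{i''}-\bar A_i\|^2\ge\|\bar A_{i''}-\bar A_{i'}\|^2+\|\bar A_{i'}-\bar A_i\|^2.\tag{3}$$
This growth of row distances also underlies the variance sorting method of Hütter et al. (2020).

**The estimation problem** is to recover $\theta\in\mathcal P$ from $Y=\theta+E$. The noise is sub-Gaussian, meaning that $\mathbb Ee^{\langle E,A\rangle}\le e^{\sigma^2\|A\|_F^2/2}$ for all $A$. Its entries need not be independent. Unless stated otherwise $m\ge n$, and we write
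$$V=V(\theta),\qquad Q=mn\,\ell_m\ell_n^2,\qquad r^2=\sigma^2m+(\sigma^2V)^{2/3}Q^{1/3}.$$

**Related Work.** Hütter et al. (2020) introduced this problem. For known orders they bounded the least squares error by $Cr^2$; see also Fang et al. (2021). They showed that $\min(r^2,\sigma^2mn)$ is minimax optimal up to the logarithms in $Q$. For unknown orders they obtained $C(r^2+\sigma^2m\log m)$ by searching over all permutations, with $V$ replaced by a known upper bound that is imposed as a constraint. They conjectured that this constraint can be dropped.

Their efficient estimators have larger error bounds. For $m=n$, variance sorting gives $(\sigma^2+\sigma V)n^{3/2}\sqrt{\log n}$, and singular value thresholding gives $\sigma^2n+\sigma^{3/2}V^{1/2}n^{5/4}$. We know of no published improvement and no computational lower bound.

Other models with latent orders have been studied more. They include statistical seriation (Flammarion et al., 2019) and isotonic ranking (Pilliat et al., 2024); see the survey of Carpentier & Verzelen (2025). For noisy sorting, Mao et al. (2018) avoided the cost of $\log n!$ through the metric entropy of permutations. Our counting argument has a similar purpose, but its metric depends on the unknown matrix.

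Our lower bound uses the cumulant inequality of Schramm & Wein (2022), which has been applied to graphons (Luo & Gao, 2024) and seriation (Berenfeld et al., 2024). To detect a single logarithm, we cannot lose powers of the degree in the signal strength. Sohn & Wein (2025) obtained bounds of this precision for several planted models by another method.

## 3 Estimation with Unknown Orders

All proofs are in Appendix A.

**Definition 3.1.** Fix $A\in\mathcal M(\rho,\tau)$ together with the pair $(\rho,\tau)$. A permutation $\rho'$ **$\delta$-sorts the rows** of $A$ if $\|\bar A^{\rho',\mathrm{id}}-\bar A^{\rho,\mathrm{id}}\|_F\le\delta$. The definition for columns is symmetric.

**Lemma 3.2.** *If $\rho'$ $\delta$-sorts the rows of $A$ and $\tau'$ $\delta'$-sorts its columns, then some $A'\in\mathcal M(\rho',\tau')$ has the same coefficients as $A$ and satisfies $\|A'-A\|_F\le\delta+\delta'$.*

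### 3.1 No computational constraint

A union bound over all orders costs $m\log m$. Inequality (3) allows a much shorter description of the orders that occur near $\theta$.

**Proposition 3.3.** *Let $m,n\ge2$ be arbitrary, $\theta\in\mathcal P$ and $t,\delta>0$. There is a set $R$ of row permutations with*
$$\log|R|\lesssim m\log\Big(2+\frac{t+V\sqrt{n/m}}{\delta}\Big)$$
*such that, whenever $A\in\mathcal M(\rho,\tau)$ and $\|A-\theta\|_F\le t$, some member of $R$ $\delta$-sorts the rows of $A$.*

Chaining over these sets controls the correlation of the noise with the whole class. Define
$$Z=\sup_{A\in\mathcal P}\Big(|\langle E,A-\theta\rangle|-\tfrac14\|A-\theta\|_F^2\Big).$$

**Proposition 3.4.** *For every $x\ge1$, $\mathbb P(Z>Cxr^2)\le e^{-xm}$. Moreover, any $\hat A,A'\in\mathcal P$ with $\|Y-\hat A\|_F\le\|Y-A'\|_F$ satisfy*
$$\|\hat A-\theta\|_F^2\le3\|A'-\theta\|_F^2+8Z.\tag{4}$$

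**Theorem 3.5.** *Let $\hat\theta^{\rm ls}$ minimize $\|Y-A\|_F$ over $A\in\mathcal P$. With probability at least $1-e^{-m}$, and also in expectation,*
$$\|\hat\theta^{\rm ls}-\theta\|_F^2\lesssim\sigma^2m+(\sigma^2V)^{2/3}(mn)^{1/3}\ell_m^{1/3}\ell_n^{2/3}.$$

This proves the conjecture that follows Theorem 3 of Hütter et al. (2020). It also removes the factor $\log m$ from their first term.

### 3.2 With a computational constraint

A permuted Monge matrix can carry comparable energy at $\log n$ different depths without having a large singular value.

**Example 3.6.** The $n\times n$ matrix $H_{ij}=1/\max(i,j)$ is anti-Monge. It has $\|H\|\le4$ (Hardy et al., 1952, Chapter IX), while $\|H\|_F^2=\sum_{k\le n}(2k-1)/k^2\ge\log n$. The observation $Y=0$ arises from both $(\theta,E)=(H,-H)$ and $(\theta,E)=(-H,H)$. So no estimator can guarantee squared error below $\|E\|^2(\log n)/16$ for all deterministic $E$.

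We turn this example into a prior under Gaussian noise.

**Definition 3.7.** Let $p_1,\dots,p_n,q_1,\dots,q_n$ be independent copies of $\max(U,n^{-1/4})$, where $U$ is uniform on $[0,1]$. Let $\varepsilon_i,\varepsilon'_j$ be independent uniform signs. The **Hardy prior** is the law of
$$\theta_{ij}=\frac{\sigma}{10\sqrt n}\cdot\frac{\varepsilon_i\varepsilon'_j}{\max(p_i,q_j)}.$$

**Theorem 3.8.** *Let $\theta$ follow the Hardy prior, and let $E$ be independent of $\theta$ with independent $\mathcal N(0,\sigma^2)$ entries. Then $\theta\in\mathcal P$ and $V(\theta)\le\sigma n^{-1/4}$. For all sufficiently large $n$, every estimator $f(Y)$ whose entries are polynomials of degree at most $n^{1/9}$ satisfies*
$$\mathbb E\|f(Y)-\theta\|_F^2\ \ge\ \mathbb E\|\theta\|_F^2-\sigma^2\log^2n\ \ge\ \frac{\sigma^2n\log n}{200}.$$

**Remark 3.9.** On this prior, least squares has risk $O(\sigma^2n)$ and so recovers all but a vanishing fraction of the signal energy. Low-degree polynomials recover only a vanishing fraction. The theorem is unconditional for polynomials. For general polynomial-time algorithms it is the usual low-degree evidence of hardness, not a proof.

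## 4 Algorithm

**Sorting by a score.** Suppose that $\theta\in\mathcal M$, that $z$ has sum zero, and that $\langle z,v_b\rangle\gtrsim\sqrt{b^\circ}$ for all $b$. By (1), the scores $\theta z$ are then increasing, and their differences control the distances between centered rows. We search for such a $z$, allowing it to fail on cuts that carry little weight.

**A semidefinite relaxation.** Let $\mathcal K$ and $\mathcal L$ be the sets of *scales* $1,4,16,\dots$ not exceeding $m/2$ and $n/2$ respectively, with sizes $K$ and $L$. A *configuration* $\omega$ consists of vectors $x_i^k$ ($i\le m$, $k\in\mathcal K$) and $y_j^l$ ($j\le n$, $l\in\mathcal L$) in a common Euclidean space. For each $k$, the Gram matrix $X$ of $(x_i^k)_i$ must satisfy
$$X\mathbf 1=0,\qquad\operatorname{tr}X=2k,\qquad|X_{ii'}|\le X_{ii}\le1,\qquad\sum_{i'}|X_{ii'}|\le2kX_{ii}.\tag{5}$$
For all $k,k'$ we also require
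$$\sum_i\langle x_i^k,x_i^{k'}\rangle\le2\min(k,k').\tag{6}$$
The $y_j^l$ obey the same conditions with $l$ in place of $k$. All constraints are linear inequalities in the joint Gram matrix. They strengthen the sparse PCA relaxation of d'Aspremont et al. (2007).

For $\alpha$ in the set $\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^{\mathcal K}:\|\alpha\|^2\le4K\}$, define
$$F_\alpha(A;\omega)=\sum_{i,j}A_{ij}\Big\langle\sum_k\frac{\alpha_kx_i^k}{\sqrt k},\ \sum_l\frac{y_j^l}{\sqrt l}\Big\rangle.$$
We ask for one configuration that is nearly optimal for all $\alpha$ at once. This avoids losing a second logarithm.

> **Algorithm 1** (row order from $Y$)
>
> 1. For each $\alpha\in\mathcal A$, compute $\Phi(\alpha)=\max_\omega F_\alpha(Y;\omega)$.
> 2. Find $\hat\omega$ minimizing $\max_{\alpha\in\mathcal A}[\Phi(\alpha)-F_\alpha(Y;\omega)]$. Let $W^l$ be the Gram matrix of its vectors $(y_j^l)_j$.
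> 3. Independently for each $l$, draw $j$ with probability $W^l_{jj}/(2l)$ and draw $\xi$ uniformly from $\{-1,0,1\}$. Set $z^l=\xi\,W^l_j/W^l_{jj}$.
> 4. Set $z=\sum_lz^l/\sqrt l$. Output a permutation that puts $Yz$ in non-decreasing order.

**Proposition 4.1.** *Let $m,n\ge2$ be arbitrary, $\theta\in\mathcal M(\rho,\tau)$, and let $E$ be any fixed matrix. With probability at least $6^{-L}$, the output of Algorithm 1 $\delta$-sorts the rows of $\theta$, where $\delta=C\|E\|\sqrt L$.*

**Selecting from a list.** As in list-decodable learning (Karmalkar et al., 2019), we repeat the rounding to obtain a list with one good candidate. Run Algorithm 1 on $Y$ and on $Y^\top$, repeating steps 3 and 4 independently $J=m6^K$ times for each. Project $Y$ onto each of the $J^2$ resulting cones $\mathcal M(\rho',\tau')$. Let $\hat\theta$ be a projection closest to $Y$. This estimator lies in $\mathcal P$ and uses neither $V$ nor $\sigma$.

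Every $\alpha\in\mathcal A$ has $\sum_k\alpha_k\le2K$, so $|\mathcal A|\le\binom{3K}{K}\le7^K=O(m^{1.41})$. Also $J=O(m^{2.3})$. The method thus solves polynomially many convex programs of polynomial size. As is customary, we treat them as solved exactly. Additive errors of at most $\sigma$ in the semidefinite objective values would change only the constants below.

**Theorem 4.2.** *With probability at least $1-4e^{-m}$,*
$$\|\hat\theta-\theta\|_F^2\lesssim\sigma^2m\,\ell_m+(\sigma^2V)^{2/3}(mn)^{1/3}\ell_m^{1/3}\ell_n^{2/3}.$$

**Corollary 4.3.** *Let $m=n$ be large and let $E$ have independent $\mathcal N(0,\sigma^2)$ entries. Suppose that $n^{-1/4}\le V_0/\sigma\le\sqrt n/\log^{3/2}n$. Over $\{\theta\in\mathcal P:V(\theta)\le V_0\}$, the worst-case expected squared error is:*

1. *$\asymp\sigma^2n$ for the best estimator;*
2. *$\gtrsim\sigma^2n\log n$ for every polynomial estimator of degree at most $n^{1/9}$;*
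3. *$\lesssim\sigma^2n\log n$ for the polynomial-time estimator $\hat\theta$.*

## 5 Conclusion

For square Monge matrices of moderate variation, unknown orders change the minimax risk by only a constant factor. They cost low-degree estimators a factor $\log n$, and a polynomial-time algorithm matches that cost. We have not determined the gap for very unbalanced dimensions, nor derived the lower bound by reduction from a standard problem such as planted clique.

## A Tools and Proofs

We use four known results.

**(T1)** If $T_1,\dots,T_M$ lie in the Frobenius ball of radius $\delta$ about $0$, then $w(\bigcup_iT_i)\le\max_iw(T_i)+\delta\sqrt{2\log M}$. This follows from Gaussian concentration.

**(T2)** Talagrand's comparison inequality (Liaw et al., 2017, Theorem 4.1; Vershynin, 2018, Section 8.6). For bounded $T\ni0$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{A\in T}|\langle E,A\rangle|\le C\sigma\Big(w(T)+u\sup_{A\in T}\|A\|_F\Big).$$

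**(T3)** For $x\ge1$, $\mathbb P(\|E\|^2>Cx\sigma^2m)\le e^{-xm}$. This is (T2) for the matrices of rank at most one in the unit ball.

**(T4)** (Schramm & Wein, 2022, Fact 1.1 and Theorem 2.2.) Let $Y=\theta+G$, where $\theta$ is bounded and independent of the standard Gaussian matrix $G$. For a matrix $\alpha$ of non-negative integers, let $\kappa_\alpha$ be the joint cumulant of $\theta_{11}$ and of $\alpha_{ij}$ copies of each $\theta_{ij}$. Write $|\alpha|=\sum\alpha_{ij}$ and $\alpha!=\prod\alpha_{ij}!$. Every real polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-\theta_{11})^2\ge\mathbb E\theta_{11}^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$

### Proof of Lemma 3.2

Let $A'$ have the same additive part as $A$, and define its centered part by $(\bar A')^{\rho',\tau'}=\bar A^{\rho,\tau}$. Then $A'\in\mathcal M(\rho',\tau')$ has the same coefficients as $A$, and
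$$\|A'-A\|_F=\|\bar A^{\rho,\tau}-\bar A^{\rho',\tau'}\|_F\le\|\bar A^{\rho,\tau}-\bar A^{\rho',\tau}\|_F+\|\bar A^{\rho',\tau}-\bar A^{\rho',\tau'}\|_F\le\delta+\delta'.\qquad\square$$

### Proof of Proposition 3.3

Relabel so that $\theta\in\mathcal M$, and put $h=\delta/\sqrt m$. Given $A$, scan the rows of $\bar A$ in the order $\rho$ and divide them into consecutive cells. A new cell begins whenever a row is at distance more than $h$ from the first row of the current cell. By (3), every cell has diameter at most $h$. Let $c_i\in\{1,\dots,m\}$ be the number of the cell containing row $i$.

If $\rho'$ puts the labels $c_i$ in non-decreasing order, then rows $\rho'(i)$ and $\rho(i)$ share a cell for every $i$. So $\rho'$ $\delta$-sorts the rows. It suffices to count the possible label vectors and to put one sorting permutation for each in $R$.

Suppose $c_{i'}-c_i=k\ge1$. The first rows of the cells $c_i+1,\dots,c_{i'}$ lie between $i$ and $i'$ in the order $\rho$, and consecutive ones are more than $h$ apart. By (3), $\|\bar A_{i'}-\bar A_i\|^2\ge(k-1)h^2$. Thus, for all $i,i'$,
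$$\sqrt{|c_{i'}-c_i|}\le1+\|\bar A_{i'}-\bar A_i\|/h.$$

Now compare rows that are consecutive in the order of $\theta$. By (1), $\sum_i\|\bar\theta_{i+1}-\bar\theta_i\|\le V\sqrt n$. Since $\|\bar A-\bar\theta\|_F\le t$, we get $\sum_i\|\bar A_{i+1}-\bar A_i\|\le V\sqrt n+2t\sqrt m$. Therefore
$$\sum_{i<m}\sqrt{|c_{i+1}-c_i|}\le mM,\qquad M=1+\frac{2t+V\sqrt{n/m}}\delta.$$
The number of integer difference vectors obeying this bound is at most
$$e^m\Big(\sum_{k\in\mathbb Z}e^{-\sqrt{|k|}/M}\Big)^{m-1}\le e^m(1+4M^2)^m.$$
There are at most $m$ choices of $c_1$, and the bound on $|R|$ follows. $\square$

### Proof of Proposition 3.4

Fix $t>0$ and let $T_t=\{A-\theta:A\in\mathcal P,\ \|A-\theta\|_F\le t\}$. Put $k_0=\lceil\sqrt m\rceil$ and $B=2V+4tm^{-1/4}$. Call $(a,b)$ a *corner* if $a^\circ<k_0$ and $b^\circ<k_0$. There are at most $4m$ corners. Let $\mathcal M_B(\rho,\tau)$ consist of the members of $\mathcal M(\rho,\tau)$ whose non-corner coefficients sum to at most $B$.

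*Step 1: every $A\in\mathcal M(\rho,\tau)$ with $\|A-\theta\|_F\le t$ lies in $\mathcal M_B(\rho,\tau)$.*

If some row cut has $a^\circ\ge k_0$, then $2k_0\le m$. In that case, let $f\in\mathbb R^m$ equal $1/k_0$ on the last $k_0$ coordinates, $-1/k_0$ on the first $k_0$, and zero elsewhere. Let $g=(-1,0,\dots,0,1)\in\mathbb R^n$. Then $\langle f,u_a\rangle=\min(a^\circ,k_0)/k_0$ and $\langle g,v_b\rangle=1$. Also $f^\top\theta^{\rho,\tau}g$ is an average of log cross ratios, so it is at most $V$. Hence
$$\sum_{a^\circ\ge k_0}\sum_b\mu_{ab}\le f^\top A^{\rho,\tau}g\le V+t\|f\|\|g\|\le V+2tm^{-1/4}.$$
The same argument applies to the cuts with $b^\circ\ge k_0$. Adding the two bounds gives the claim.

*Step 2: fixed orders.* Fix two pairs of orders and $\delta>0$, and let
$$T=\{A-A':A\in\mathcal M_B(\rho,\tau),\ A'\in\mathcal M_B(\rho',\tau'),\ \|A-A'\|_F\le\delta\}.$$
We claim that
$$w(T)\lesssim\delta\sqrt m+\sqrt{\delta B}\,Q^{1/4}.\tag{7}$$

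We use the eigenbasis of the difference operator, as Hütter et al. (2020) do. The vectors $\phi_p(i)=\sqrt{2/m}\cos(\pi p(i-\frac12)/m)$, $1\le p<m$, form an orthonormal basis of $\mathbf 1^\perp$. Summing the cosines gives
$$\langle\phi_p,u_a\rangle^2=\frac{\sin^2(\pi pa/m)}{2m\sin^2(\pi p/2m)}\le\frac m{2p^2}.$$
Define $\psi_q\in\mathbb R^n$ in the same way.

For $S>0$, let $\mathcal F$ be spanned by the additive matrices, the corner matrices $u_av_b^\top$, and the $\phi_p\psi_q^\top$ with $pq\le S$. Then $\dim\mathcal F\le6m+S\ell_n$. Since $\sum_{p>y}p^{-2}\le2/y$ for all $y>0$,
$$\operatorname{dist}(u_av_b^\top,\mathcal F)^2\le\sum_{q<n}\frac n{2q^2}\cdot\frac{mq}S\le\frac{mn\ell_n}{2S}.$$

Let $P$ project onto the sum of the two copies of $\mathcal F$ obtained from the two pairs of orders. Write $\langle G,A-A'\rangle$ as the sum of its parts under $P$ and $I-P$. The first part is at most $\delta\|PG\|_F$. By (1), the second is at most $2B$ times the largest absolute value of at most $2mn$ centered Gaussians, each of variance at most $mn\ell_n/(2S)$. Therefore
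$$w(T)\lesssim\delta\sqrt{m+S\ell_n}+B\sqrt{mn\ell_m\ell_n/S}.$$
Taking $S=(B/\delta)\sqrt{mn\ell_m}$ proves (7).

*Step 3: chaining over orders.* For $j\ge0$, apply Proposition 3.3 to the rows and to the columns with $\delta_j=2^{-j}t$. Using $\log(1+y)\le y$, the logarithm of the number of resulting pairs of orders is at most
$$H_j=C\big(m(j+1)+V\sqrt{mn}/t\big).$$

Let $A-\theta\in T_t$. By Lemma 3.2 and Step 1, there is a matrix $A^{(j)}$ within $2\delta_j$ of $A$ that lies in $\mathcal M_B(\rho_j,\tau_j)$ for one of these pairs. Put $A^{(-1)}=\theta$, which lies in $\mathcal M_B$ for its own fixed orders. Then
$$A-\theta=\sum_{j\ge0}(A^{(j)}-A^{(j-1)}).$$
The $j$th term lies in a union, not depending on $A$, of at most $e^{2H_j}$ sets of the form in Step 2 with radius $6\delta_j$. By (T1) and (7),
$$w(T_t)\lesssim\sum_{j\ge0}\Big(\delta_j\sqrt m+\sqrt{\delta_jB}\,Q^{1/4}+\delta_j\sqrt{H_j}\Big)\lesssim t\sqrt m+\sqrt{tB}\,Q^{1/4}.$$
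Now $\sqrt{tB}\lesssim\sqrt{tV}+tm^{-1/8}$ and $m^{-1/8}Q^{1/4}\le m^{3/8}\ell_m^{3/4}\lesssim\sqrt m$. Hence
$$\sigma w(T_t)\lesssim\sigma t\sqrt m+\sigma\sqrt{tV}\,Q^{1/4}\le tr+t^{1/2}r^{3/2}.\tag{8}$$

*Step 4: all radii.* Apply (T2) to $T_{2^jr}$ with $u^2=xm+2^{j+1}$, for every $j\ge0$. The total failure probability is at most $e^{-xm}$. Outside this event, take any $A\in\mathcal P$, put $t=\|A-\theta\|_F$, and use the least $j$ with $t\le2^jr$. By (8) and $\sigma\sqrt m\le r$,
$$|\langle E,A-\theta\rangle|\le Cr^2(1+t/r)\big(\sqrt x+\sqrt{1+t/r}\big)\le t^2/4+C'xr^2.$$
This is the tail bound for $Z$.

Finally, expanding $\|Y-\hat A\|_F^2\le\|Y-A'\|_F^2$ gives
$$\begin{aligned}\|\hat A-\theta\|_F^2&\le\|A'-\theta\|_F^2+2\langle E,\hat A-\theta\rangle-2\langle E,A'-\theta\rangle\\&\le\tfrac32\|A'-\theta\|_F^2+\tfrac12\|\hat A-\theta\|_F^2+4Z.\end{aligned}$$
Rearranging gives (4). $\square$

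### Proof of Theorem 3.5

A minimizer exists because $\mathcal P$ is closed. Taking $A'=\theta$ in (4) bounds the error by $8Z$. Use the tail bound with $x=1$ for the first claim, and integrate it for the second. $\square$

### Proof of Theorem 3.8

By scaling, take $\sigma=1$. Put $p_0=n^{-1/4}$ and $\lambda=\mathbb E[1/p_1]=1+\frac14\log n$.

*Step 1: the prior.* The function $\chi_s(y)=\operatorname{sign}(y)\mathbf 1\{|y|>s\}$ is non-decreasing, and
$$\frac{\varepsilon_i\varepsilon'_j}{\max(p_i,q_j)}=\int_0^\infty\chi_s(\varepsilon_i/p_i)\,\chi_s(\varepsilon'_j/q_j)\,ds.$$
An outer product of non-decreasing vectors is anti-Monge. So sorting by $\varepsilon_i/p_i$ and $\varepsilon'_j/q_j$ makes $\theta$ anti-Monge. Also $V(\theta)\le4\max|\theta_{ij}|\le n^{-1/4}$, and
$$\mathbb E\|\theta\|_F^2=\frac n{100}\Big(1+\int_{p_0}^1\frac{2y}{y^2}\,dy\Big)=\frac{n(2+\log n)}{200}.\tag{9}$$

*Step 2: moments.* Identify a product of entries of $\theta$ with a bipartite multigraph without isolated vertices. Call it *even* if all degrees are even. Because of the signs, the expected product vanishes unless the multigraph is even. It also factors over connected components.

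We claim that a connected even multigraph with $h$ edges and $v$ vertices has expected product in
$$\big[\,0,\ (2\sqrt n)^{-h}\,p_0^{\,v-h}\,\lambda\,\big].\tag{10}$$
Write $1/\max(p,q)=g(p,q)/\sqrt{pq}$, where $g(p,q)=\sqrt{\min(p,q)/\max(p,q)}\le1$. A vertex with label $p$ and degree $d\ge2$ contributes $p^{-d/2}\le p^{-1}p_0^{1-d/2}$. The powers of $p_0$ multiply to $p_0^{v-h}$.

Keep the factors $g$ on a spanning tree and bound the others by $1$. For every $q$,
$$\mathbb E\frac{g(p_1,q)}{p_1}\le1+\int_0^\infty g(y,q)\frac{dy}y=5.$$
Integrating out leaves one at a time, and then the root, gives at most $5^{v-1}\lambda\le5^h\lambda$. Multiplying by $(10\sqrt n)^{-h}$ proves (10).

*Step 3: cumulants.* Given $\alpha$, let $\Gamma$ be the multigraph $\alpha$ with one extra edge $(1,1)$. Regard parallel edges as distinct. Let $\Gamma$ have $h=|\alpha|+1$ edges and $v$ vertices. The moment–cumulant formula is
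$$\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{(i,j)\in I}\theta_{ij},$$
where $\pi$ ranges over partitions of the edges. Only partitions into even blocks contribute, so $\kappa_\alpha=0$ unless $\Gamma$ is even. A joint cumulant vanishes if its variables split into two independent non-empty groups, so $\Gamma$ must also be connected.

For connected even $\Gamma$, put $k=h-v\ge0$ and fix a spanning tree. There are $k+1\le h$ edges outside the tree. Every non-empty even edge set contains one of them. By taking symmetric differences, an even edge set is determined by its edges outside the tree. This has two consequences.

First, the blocks of a contributing partition have at most $k+1$ connected components in total. Their vertex counts sum to at least $v$. By (10), the product of their moments is at most $(2\sqrt n)^{-h}p_0^{-k}\lambda^{k+1}$.

Second, there are at most $s^{k+1}$ ordered partitions into $s$ even blocks, and $s\le k+1$. So the weights $(|\pi|-1)!$ of the contributing partitions sum to at most $\sum_{s\le k+1}s^k\le h^{k+1}$.

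Together these give
$$|\kappa_\alpha|\le(2\sqrt n)^{-h}\,n^{k/4}\,(h\lambda)^{k+1}.$$

*Step 4: counting.* A connected even $\Gamma$ has an Euler circuit that begins by going from row $1$ to column $1$. Its sequence of $h$ vertices determines $\alpha$. Exactly $k$ positions repeat an earlier vertex. These positions and their vertices can be chosen in at most $h^{2k}$ ways, and the new vertices in at most $n^{h-k-2}$ ways. Hence
$$\sum_{|\alpha|\le D}\kappa_\alpha^2\le\frac{\lambda^2}{n^2}\sum_{h=2}^{D+1}\frac{h^2}{4^h}\sum_{k\ge0}\Big(\frac{h^4\lambda^2}{\sqrt n}\Big)^k.$$
For $D\le n^{1/9}$ and large $n$, the ratio in the inner series is at most $1/2$. Since $\sum_hh^24^{-h}<1$, the total is at most $2\lambda^2/n^2$.

By symmetry, (T4) gives the same bound for all $n^2$ entries. The risk is therefore at least $\mathbb E\|\theta\|_F^2-2\lambda^2$. For large $n$ we have $2\lambda^2\le\log^2n\le n/100$, and (9) completes the proof. $\square$

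### Proof of Proposition 4.1

The argument holds for any choice of minimizer and any breaking of ties, so we may relabel and assume $\theta\in\mathcal M$. For a sequence of numbers or vectors, write $x[a]=\sum_{i>a}x_i$. Put $\gamma=1/400$.

Because the scales are powers of $4$, summing geometric series gives, for every vector $\alpha$ and all $c,d>0$,
$$\sum_{k,k'}\alpha_k\alpha_{k'}\frac{\min(k,k')}{\sqrt{kk'}}\le3\|\alpha\|^2,\qquad\sum_l\frac{\min(cl,d)}{\sqrt l}\le4\sqrt{cd}.\tag{11}$$

*Step 1: the relaxation is exact without noise.* In any configuration, $\sum_ix_i^k=0$ and $\|x_i^k\|\le1$, so $\|x^k[a]\|\le a^\circ$. By (5),
$$4\|x^k[a]\|^2=\Big\|\sum_{i>a}x_i^k-\sum_{i\le a}x_i^k\Big\|^2\le\sum_{i,i'}|X_{ii'}|\le4k^2.$$
Thus $\|x^k[a]\|\le\min(a^\circ,k)$, and likewise $\|y^l[b]\|\le\min(b^\circ,l)$. By (1),
$$F_\alpha(\theta;\omega)=\sum_{a,b,k,l}\frac{\alpha_k\mu_{ab}}{\sqrt{kl}}\,\langle x^k[a],y^l[b]\rangle.\tag{12}$$

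Let $\omega^*$ be the one-dimensional configuration in which $x_i^k$ is $1$ on the last $k$ rows, $-1$ on the first $k$, and zero elsewhere, and $y^l_j$ is defined likewise. It satisfies (5) and (6). It has $x^k[a]=\min(a^\circ,k)$ and $y^l[b]=\min(b^\circ,l)$. So $\omega^*$ maximizes every term of (12) simultaneously.

*Step 2: little weight is lost with noise.* By (6), (11) and the Cauchy–Schwarz inequality, every $\omega$ and $\alpha\in\mathcal A$ satisfy
$$|F_\alpha(E;\omega)|\le\|E\|\sqrt{6\|\alpha\|^2}\sqrt{6L}\le\eta:=12\|E\|\sqrt{KL}.$$
Hence $\Phi(\alpha)-F_\alpha(Y;\omega^*)\le2\eta$ for all $\alpha$. The same then holds for $\hat\omega$, and so
$$F_\alpha(\theta;\omega^*)-F_\alpha(\theta;\hat\omega)\le4\eta\qquad(\alpha\in\mathcal A).\tag{13}$$

From now on, the vectors are those of $\hat\omega$. Let $k(a)$ be the largest scale not exceeding $a^\circ$, so that $k(a)\le a^\circ<4k(a)$. Define $l(b)$ likewise. Call $b$ *good* if $\|y^{l(b)}[b]\|\ge(1-\gamma/16)\,l(b)$, and *bad* otherwise. Put
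$$\beta_k=\sum_{a:\,k(a)=k}\ \sum_{b\text{ bad}}\mu_{ab}\sqrt{a^\circ b^\circ}.$$

Every term of (12) contributes a non-negative amount to the left side of (13). For bad $b$, the term $(a,b,k(a),l(b))$ contributes at least $(\gamma/64)\,\alpha_{k(a)}\mu_{ab}\sqrt{a^\circ b^\circ}$. Thus $\langle\alpha,\beta\rangle\lesssim\eta$ for all $\alpha\in\mathcal A$.

If $\beta\ne0$, take $\alpha_k=\lceil\sqrt K\beta_k/\|\beta\|\rceil$. This vector has norm at most $2\sqrt K$, so it lies in $\mathcal A$. It also has $\langle\alpha,\beta\rangle\ge\sqrt K\|\beta\|$. Therefore
$$\|\beta\|\lesssim\|E\|\sqrt L.\tag{14}$$

*Step 3: bounds that hold for every draw.* By (5), each $z^l$ has sum zero, $\|z^l\|_\infty\le1$ and $\|z^l\|_1\le2l$. So its sum over any set of coordinates lies in $[-l,l]$, and $|z^l[b]|\le\min(b^\circ,l)$. Also $|\langle z^l,z^{l'}\rangle|\le2\min(l,l')$. By (11),
$$\|z\|^2\le6L,\qquad|\langle z,v_b\rangle|=|z[b]|\le4\sqrt{b^\circ}.\tag{15}$$

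Split $\bar\theta=\theta^{\rm good}+\theta^{\rm bad}$ according to the column cut in (1). Suppose that vectors $g_a$ satisfy $\sum_{k(a)=k}\sqrt{a^\circ}\|g_a\|\le\beta_k$ for all $k$. By (2) and (11),
$$\Big\|\sum_au_ag_a^\top\Big\|_F^2\le\sum_{a,a'}\min(a^\circ,a'^\circ)\|g_a\|\|g_{a'}\|\le2\sum_{k,k'}\beta_k\beta_{k'}\frac{\min(k,k')}{\sqrt{kk'}}\le6\|\beta\|^2.$$
Apply this with $g_a=\sum_{b\text{ bad}}\mu_{ab}v_b$, and again with the scalars $g_a=\frac14\sum_{b\text{ bad}}\mu_{ab}z[b]$. Together with (14) and (15), we obtain
$$\|\theta^{\rm bad}\|_F+\|\theta^{\rm bad}z\|+\|Ez\|\lesssim\|E\|\sqrt L.\tag{16}$$

*Step 4: a successful draw.* Call $l$ *active* if some good cut has $l(b)=l$. An active scale *succeeds* if $z^l[b]\ge(1-\gamma)l$ for all such cuts. An inactive scale succeeds if $z^l=0$, which has probability $1/3$.

Fix an active $l$, and let $\tilde z=W_j^l/W^l_{jj}$ be the sampled row. Let $b$ be a good cut of this scale, and let $\mathbf 1_{>b}$ be the indicator of $\{j>b\}$. The vector $W^l\mathbf 1_{>b}$ has sum zero, and its sum over $j>b$ is $\|y^l[b]\|^2$. Hence
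$$\mathbb E|\tilde z[b]|=\frac{\|W^l\mathbf 1_{>b}\|_1}{2l}\ge\frac{\|y^l[b]\|^2}l\ge(1-\gamma/8)\,l.$$
Since $|\tilde z[b]|\le l$, Markov's inequality gives $|\tilde z[b]|\ge(1-\gamma/2)l$ with probability at least $3/4$.

Let $b_-$ and $b_+$ be the smallest and largest good cuts of this scale. With probability at least $1/2$, the last bound holds for both. With conditional probability $1/3$, the choice of $\xi$ then makes $z^l[b_-]\ge(1-\gamma/2)l$.

By Step 3, any two partial sums of $z^l$ differ by at most $l$. So $z^l[b_+]\ge-\gamma l/2$, which forces $z^l[b_+]\ge(1-\gamma/2)l$. For $b_-\le b\le b_+$, the quantity $z^l[b_-]+z^l[b_+]-z^l[b]$ is the sum of $z^l$ over $(b_-,b]\cup(b_+,n]$, so it is at most $l$. Thus $z^l[b]\ge(1-\gamma)l$, and the scale succeeds.

By independence, all scales succeed with probability at least $6^{-L}$. Assume that they do. Partial sums differ by at most $l$, so $z^l[b]\ge-\min(\gamma l,b^\circ)$ for every scale $l$ and every cut $b$. For a good cut, (11) and $b^\circ<4l(b)$ now give
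$$z[b]\ge(1-\gamma)\sqrt{l(b)}-4\sqrt{\gamma b^\circ}\ge(1-\gamma-8\sqrt\gamma)\sqrt{l(b)}\ge\tfrac14\sqrt{b^\circ}.\tag{17}$$

*Step 5: sorting.* Let $s=\theta^{\rm good}z$. For $i<i'$, (17) gives
$$\|\theta^{\rm good}_{i'}-\theta^{\rm good}_i\|\le\sum_{i\le a<i'}\ \sum_{b\text{ good}}\mu_{ab}\sqrt{b^\circ}\le4(s_{i'}-s_i).\tag{18}$$
In particular, $s$ is non-decreasing.

Since $z$ has sum zero, $Yz$ differs by a constant vector from $s+\Delta$, where $\Delta=\theta^{\rm bad}z+Ez$. The output $\rho'$ therefore sorts $s+\Delta$. The rearrangement inequality gives $\|(s+\Delta)\circ\rho'-s\|\le\|\Delta\|$, so $\|s\circ\rho'-s\|\le2\|\Delta\|$. By (18) and (16),
$$\|\bar\theta^{\rho',\mathrm{id}}-\bar\theta\|_F\le8\|\Delta\|+2\|\theta^{\rm bad}\|_F\lesssim\|E\|\sqrt L.\qquad\square$$

### Proof of Theorem 4.2

Fix $(\rho,\tau)$ with $\theta\in\mathcal M(\rho,\tau)$, and note that $L\le K\lesssim\ell_m$. Apply Proposition 4.1 to $Y$ and to $Y^\top$. Conditionally on $E$, each list contains a permutation that $C\|E\|\sqrt{\ell_m}$-sorts, except with probability at most $(1-6^{-K})^J\le e^{-m}$.

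When both lists do, Lemma 3.2 gives a matrix $A'$ in one of the listed cones with $\|A'-\theta\|_F^2\lesssim\|E\|^2\ell_m$. By construction, $\|Y-\hat\theta\|_F\le\|Y-A'\|_F$. Hence (4) gives
$$\|\hat\theta-\theta\|_F^2\lesssim\|E\|^2\ell_m+Z.\tag{19}$$
Apply (T3) and Proposition 3.4 with $x=1$. $\square$

### Proof of Corollary 4.3

In the stated range, $r^2\asymp\sigma^2n$, so Theorem 3.5 gives the upper bound in item 1. The class contains the additive matrices, which form a linear space of dimension $2n-1$. The minimax risk is therefore at least $(2n-1)\sigma^2$.

The Hardy prior is supported in the class, so item 2 follows from Theorem 3.8.

For item 3, the right side of (19) has expectation $O(\sigma^2n\log n)$. The lists fail with probability at most $2e^{-n}$. In that case, apply (4) with $A'=\theta-\bar\theta$, which lies in every cone. By (1), this bounds the error by $3n^2V_0^2+8Z$. The failure event thus contributes at most $6e^{-n}n^2V_0^2+8\,\mathbb EZ\lesssim\sigma^2n$ to the risk. $\square$
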